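# Secure and Robust Identification via Classical-Quantum Channels at Fixed Errors and Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Deppe and Winter proved a dichotomy for secure identification via compound and arbitrarily varying wiretap channels with a finite classical input and finite-dimensional quantum outputs. Their theorem concerns vanishing errors and leakage. We strengthen it to fixed errors $\lambda_1,\lambda_2>0$ with $\lambda=\lambda_1+\lambda_2<1$ and fixed leakage $\mu>0$.

If the secrecy capacity is positive, the optimal rate does not depend on $\mu$. For compound channels it is a single-letter function of $\lambda$, except possibly at the countably many jumps of that function. For arbitrarily varying channels with finitely many states it is the transmission capacity.

If the secrecy capacity is zero, the number of messages is bounded independently of the block length whenever $\mu$ is below an explicit threshold $\mu^*(\lambda)$. No larger function of $\lambda$ works for all channels. These results hold for both simultaneous and general decoders. For simultaneous decoders we also find the best universal threshold for each pair $(\lambda_1,\lambda_2)$.

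## I. Introduction

In the identification problem of Ahlswede and Dueck [1], the receiver tests whether one message of his choice was sent. The number of messages can then grow doubly exponentially with the block length. For classical-quantum channels (cq-channels), Löber [4] and Ahlswede and Winter [5] showed that the optimal doubly exponential rate is the transmission capacity. This holds for all positive errors with $\lambda_1+\lambda_2<1$, whether or not the tests have to come from one simultaneous measurement.

Secrecy was added by Ahlswede and Zhang [6]. They found that an eavesdropper costs no identification rate if the secrecy capacity is positive, and destroys the whole rate otherwise. Boche and Deppe [7] treated classical compound channels, and Boche, Deppe and Winter [8] proved the dichotomy for compound and arbitrarily varying channels with quantum outputs. See [9] for a recent survey.

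The capacities in [8] are limits for vanishing errors and leakage. The converse for compound channels is a weak converse, and the argument for zero secrecy capacity is given for $\lambda_1,\lambda_2,\mu\le 1/15$.

Here we treat fixed parameters. For positive secrecy capacity, we express the rate through a capacity function of the kind studied by Ahlswede and Wolfowitz [10] for transmission. For zero secrecy capacity, we find the best leakage threshold that depends only on $\lambda_1+\lambda_2$. In particular, the constant $1/15$ can be replaced by any number below $1-1/\sqrt2\approx0.293$, and by no number above it.

The closest earlier tool for the second problem is polarization of statistical distance, due to Sahai and Vadhan [11]. Watrous [12] extended it to quantum states, and Holenstein and Renner [13] related it to key agreement. Applied to two messages and a known channel, it gives the range $\mu<(1-\lambda_1-\lambda_2)^2$. The use of triangular discrimination in polarization comes from Berman et al. [14] and, for quantum states, from Liu [15]. Our main new ingredient is an inequality for triangular discrimination that uses all messages of the code at once. Its proof uses a representation of the trace norm closely related to the integral formulas of Frenkel [16] and of Hirche and Tomamichel [17].

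Section II gives the definitions and the main theorem. Section III treats positive secrecy capacity. Section IV proves the inequality, and Section V applies it to zero secrecy capacity. Section VI shows that the threshold is optimal.

## II. Basic definitions and results

Throughout, $\mathcal X$ is a finite alphabet, Hilbert spaces are finite-dimensional, and $\log$ has base 2. A cq-channel $W$ assigns a state $W(x)$ to each $x\in\mathcal X$. We write
$$W(P)=\sum_xP(x)W(x),\qquad S(W|P)=\sum_xP(x)S(W(x)),$$
and $I(P;W)=S(W(P))-S(W|P)$. By compactness, $I$ is uniformly continuous in $(P,W)$.

**Definition 2.1.** Let $\mathcal W=\{W_t\}_{t\in\Theta}$ and $\mathcal V=\{V_s\}_{s\in\Sigma}$ be families of cq-channels from Alice to Bob's space $\mathcal B$ and to Eve's space $\mathcal E$.

- In the *compound* model the index sets are arbitrary, and $\mathcal W^{(n)}=\{W_t^{\otimes n}:t\in\Theta\}$.
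- In the *arbitrarily varying* model they are finite, and $\mathcal W^{(n)}=\{W_{t_1}\otimes\dots\otimes W_{t_n}:t^n\in\Theta^n\}$.

The sets $\mathcal V^{(n)}$ are defined in the same way. We call $(\mathcal W,\mathcal V)$ a *wiretap cqq-channel*.

**Definition 2.2.** An *$(n,M,\epsilon)$-code* consists of distributions $P_1,\dots,P_M$ on $\mathcal X^n$ and a POVM $(D_i)$ with $\operatorname{Tr}W(P_i)D_i\ge1-\epsilon$ for all $i$ and all $W\in\mathcal W^{(n)}$. It is an *$(n,M,\epsilon,\mu)$ wiretap code* if also
$$\tfrac12\|V(P_i)-V(P_j)\|_1\le\mu\quad\text{for all }i,j\text{ and all }V\in\mathcal V^{(n)}.\tag{1}$$
The capacity $C(\mathcal W)$ is the largest rate $\frac1n\log M$ achievable with vanishing $\epsilon$. The secrecy capacity $C_S(\mathcal W,\mathcal V)$ requires vanishing $\mu$ as well.

A finite family $\mathcal W$ is *symmetrizable* if some classical channel $\tau$ satisfies $\sum_t\tau(t|x)W_t(x')=\sum_t\tau(t|x')W_t(x)$ for all $x,x'$.

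**Theorem 2.3 ([18], [19]).** *In the compound model, $C(\mathcal W)=\max_P\inf_tI(P;W_t)$. In the arbitrarily varying model, $C(\mathcal W)=0$ if $\mathcal W$ is symmetrizable, and otherwise $C(\mathcal W)=\max_P\min_{W\in\operatorname{conv}\mathcal W}I(P;W)$.*

**Definition 2.4.** An *$(n,N,\lambda_1,\lambda_2,\mu)$ wiretap ID-code* consists of distributions $P_1,\dots,P_N$ on $\mathcal X^n$ satisfying (1), and operators $0\le D_i\le\mathbb 1$ with
$$\operatorname{Tr}W(P_i)D_i\ge1-\lambda_1,\qquad\operatorname{Tr}W(P_j)D_i\le\lambda_2$$
for all $i\ne j$ and all $W\in\mathcal W^{(n)}$. It is *simultaneous* if $D_i=\sum_{y\in\mathcal A_i}E_y$ for one POVM $(E_y)$ and sets of outcomes $\mathcal A_i$.

The largest sizes are denoted by $N(n,\lambda_1,\lambda_2,\mu)$ and $N_{\rm sim}(n,\lambda_1,\lambda_2,\mu)$. For fixed $(\lambda_1,\lambda_2,\mu)$ we put
$$\underline C=\liminf_{n\to\infty}\tfrac1n\log\log N_{\rm sim},\qquad\overline C=\limsup_{n\to\infty}\tfrac1n\log\log N.$$

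The dichotomy of [8, Theorems 5.6 and 7.6] concerns the limit $\lambda_1,\lambda_2,\mu\to0$. It says that both identification capacities are then $C(\mathcal W)$ if $C_S>0$, and zero if $C_S=0$. To state our result we need two functions.

**Definition 2.5.** For $0\le\lambda<1$, let
$$C_\lambda(\mathcal W)=\sup\Big\{R:\ \exists\nu\ \ \forall t\in\Theta\quad\nu\{Q:I(Q;W_t)<R\}\le\lambda\Big\},$$
where $\nu$ is a finitely supported probability measure on the distributions $Q$ on $\mathcal X$. This function is nondecreasing, and $C_{\lambda-},C_{\lambda+}$ denote its one-sided limits. Further, let
$$\mu^*(\lambda)=\begin{cases}1-\dfrac{1+\sqrt2}{2}\,\lambda,&0\le\lambda\le2-\sqrt2,\\[2mm]\dfrac{2(1-\lambda)^2}{1+(1-\lambda)^2},&2-\sqrt2\le\lambda\le1.\end{cases}$$

**Theorem 2.6 (Dichotomy at fixed errors).** *Let $(\mathcal W,\mathcal V)$ be a wiretap cqq-channel in either model. Let $\lambda_1,\lambda_2,\mu>0$ and $\lambda=\lambda_1+\lambda_2<1$.*

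1. *Suppose $C_S(\mathcal W,\mathcal V)>0$. In the compound model,*
$$C_{\lambda-}(\mathcal W)\le\underline C\le\overline C\le C_{\lambda+}(\mathcal W),$$
*so $\underline C=\overline C=C_\lambda(\mathcal W)$ for all but countably many $\lambda$. In the arbitrarily varying model, $\underline C=\overline C=C(\mathcal W)$.*

2. *Suppose $C_S(\mathcal W,\mathcal V)=0$ and $\mu<\mu^*(\lambda)$. Then, for every $n$,*
$$N(n,\lambda_1,\lambda_2,\mu)\le\frac{2}{\mu^*(\lambda)-\mu}.$$

3. *The function $\mu^*$ is optimal. For every $\lambda\in(0,1)$ and $\mu>\mu^*(\lambda)$, there is a single classical wiretap channel $(W,V)$ with $C_S(W,V)=0$ and $\underline C=\overline C=C(W)>0$ at $(\lambda/2,\lambda/2,\mu)$.*

**Remark 2.7.** The theorem contains the dichotomy of [8], because $C_{0+}(\mathcal W)=C(\mathcal W)$ in the compound model. Point masses $\nu$ give "$\ge$". For "$\le$", partition the input distributions into $k$ cells on which every $I(\cdot\,;W)$ varies by at most $\epsilon$. Let $\lambda<1/k$ and let $\nu$ be admissible for $R$. Some cell has mass above $\lambda$, so for each $t$ it contains a $Q$ with $I(Q;W_t)\ge R$. Hence $C(\mathcal W)\ge R-\epsilon$.

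The rate can really depend on $\lambda$. On $\mathcal X=\{1,2\}\times\{0,1\}$, let $W_t(a,b)$ output $b$ if $a=t$ and a uniform bit otherwise, for $t=1,2$. Then $C_\lambda=1/2$ for $\lambda<1/2$ and $C_\lambda=1$ for $\lambda\ge1/2$.

## III. Secure identification with positive secrecy capacity

This section proves part 1 of Theorem 2.6. The direct parts use the colouring method of Ahlswede and Dueck [2].

**Lemma 3.1.** *Let $0<\eta<1$ and $L^\eta\ge4$. For every $M$ there are $2^M$ maps $c_i:[M]\to[L]$, any two of which agree on fewer than $\eta M$ points.*

*Proof.* At most $2^ML^{(1-\eta)M}$ maps agree with a given one on at least $\eta M$ points. A greedy choice therefore yields at least $L^{\eta M}2^{-M}\ge2^M$ maps. ∎

We also use *training words*. Alice sends every letter many times, and Bob performs tomography. For any $\epsilon,\eta>0$, a fixed word of this kind gives an estimate $\hat W$ with $\max_x\|\hat W(x)-W(x)\|_1\le\epsilon$ with probability at least $1-\eta$, uniformly in $W$. If $W$ is known to lie in a given set, $\hat W$ can be taken from that set.

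### A. Compound channels: direct part

Let $0\le\lambda'<\lambda$, $R<C_{\lambda'}(\mathcal W)$ and $\epsilon>0$. Choose $\nu$ with $\nu\{Q:I(Q;W_t)<R\}\le\lambda'$ for all $t$. Choose $\eta>0$ with
$$4\eta\le(1-\lambda'/\lambda)\min(\lambda_1,\lambda_2),$$
and $L$ as in Lemma 3.1. For $Q\in\operatorname{supp}\nu$, put
$$\mathcal W_Q=\{W_t:I(Q;W_t)\ge R-\epsilon\}.$$
By Theorem 2.3, for large $n$ each $\mathcal W_Q$ has an $(n,M,\eta)$-code with $M=\lceil2^{n(R-2\epsilon)}\rceil$. If $\mathcal W_Q$ is empty, take any code of this size. Since $C_S>0$, there is also a wiretap code of fixed length with message set $\operatorname{supp}\nu\times[L]$, error $\eta$ and leakage $\mu$.

To send $i\in[2^M]$, Alice draws $Q\sim\nu$ and an independent uniform $j\in[M]$. She transmits three blocks:

1. A training word, long enough that $\max_Q|I(Q;\hat W)-I(Q;W_t)|\le\epsilon/2$ with probability at least $1-\eta$.
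2. The pair $(Q,c_i(j))$, using the wiretap code.
3. The index $j$, using the code for $\mathcal W_Q$.

Bob measures the first two blocks. If $I(Q;\hat W)<R-\epsilon/2$, he declares an erasure and accepts with probability $\lambda_2/\lambda$. Otherwise he decodes $j$, and accepts a message $i'$ exactly when $c_{i'}(j)$ is the received colour. The measurements and the coin do not depend on $i'$, so the code is simultaneous.

Outside an event of probability $3\eta$, the estimate is accurate, the second block is decoded correctly, and $j$ is decoded correctly whenever Bob attempts it. The last claim holds because an accurate estimate without erasure implies $W_t\in\mathcal W_Q$. An accurate estimate with erasure implies $I(Q;W_t)<R$, which has probability at most $\lambda'$. The two errors are therefore at most
$$3\eta+\lambda'\lambda_1/\lambda\le\lambda_1\qquad\text{and}\qquad4\eta+\lambda'\lambda_2/\lambda\le\lambda_2.$$

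Given $(Q,j)$, only the second block depends on $i$, so (1) follows by convexity. The total length is $n+O(1)$. Thus $\underline C\ge R-2\epsilon$, and hence $\underline C\ge C_{\lambda-}(\mathcal W)$. ∎

### B. Compound channels: converse

We use resolvability in the manner of [3] and [5]. We include a proof because the bound must be uniform in the channel.

**Lemma 3.2.** *Let $\epsilon,\eta>0$ and $n\ge n_0(\epsilon,\eta,\dim\mathcal B)$. Let $W$ be a cq-channel, let $P$ be supported on words of type $Q$, and let $\ell\ge2^{n(I(Q;W)+\epsilon)}$. Then there are $x_1,\dots,x_\ell\in\mathcal X^n$ with*
$$\tfrac12\Big\|W^{\otimes n}(P)-\tfrac1\ell\sum_kW^{\otimes n}(x_k)\Big\|_1\le\eta.$$

*Proof.* Write $\rho_x=W^{\otimes n}(x)$. Let $\Pi$ project onto the eigenvalues of $W(Q)^{\otimes n}$ that are at least $2^{-n(S(W(Q))+\epsilon/3)}$. Let $\Pi_x$ project onto those of $\rho_x$ that are at most $2^{-n(S(W|Q)-\epsilon/3)}$.

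For $x$ of type $Q$, the observables $-\log W(Q)^{\otimes n}$ and $-\log\rho_x$ have means $nS(W(Q))$ and $nS(W|Q)$ in the state $\rho_x$. Their variances are at most $nc$, where $c$ is the maximum of $\operatorname{Tr}\rho\log^2\rho$ over states on $\mathcal B$. By Chebyshev's inequality, both projectors have probability at least $1-\xi$, with $\xi=9c/(n\epsilon^2)$.

Put $A_x=\Pi\,\Pi_x\rho_x\,\Pi$. The gentle measurement lemma and the definition of $\Pi_x$ give
$$\|A_x-\rho_x\|_1\le\xi+2\sqrt\xi,\qquad\|A_x\|_2^2\le2^{-n(S(W|Q)-\epsilon/3)}.$$
For independent $X_k\sim P$,
$$\mathbb E\Big\|\tfrac1\ell\sum_kA_{X_k}-\mathbb EA_{X_1}\Big\|_1\le\Big(\frac{\operatorname{Tr}\Pi\cdot\max_x\|A_x\|_2^2}{\ell}\Big)^{1/2}\le2^{-n\epsilon/6}.$$
The triangle inequality finishes the proof. ∎

Let $\lambda<\lambda'<1$, $R>C_{\lambda'}(\mathcal W)$, $\epsilon>0$ and $\eta=(\lambda'-\lambda)/4$. Given an ID-code of large length $n$, decompose its encodings by type:
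$$P_i=\sum_Q\nu_i(Q)P_{i,Q}.$$
There are at most $(n+1)^{|\mathcal X|}$ types. Hence some $\nu$ satisfies $\frac12\|\nu_i-\nu\|_1\le\eta$ for at least $N2^{-\operatorname{poly}(n)}$ messages. Keep only these messages.

Since $R>C_{\lambda'}(\mathcal W)$, there is a $t$ for which the set $\mathcal Q$ of types with $I(Q;W_t)<R$ has $\nu(\mathcal Q)>\lambda'$. For each remaining $i$ and each $Q\in\mathcal Q$, Lemma 3.2 gives a list of $\ell=\lceil2^{n(R+\epsilon)}\rceil$ words approximating $W_t^{\otimes n}(P_{i,Q})$. If two messages $i\ne j$ had the same lists, then
$$\tfrac12\|W_t^{\otimes n}(P_i)-W_t^{\otimes n}(P_j)\|_1\le4\eta+1-\nu(\mathcal Q)<1-\lambda.$$
The test $D_i$ shows that this distance is at least $1-\lambda$. So the lists determine the message, and
$$\log N\le\operatorname{poly}(n)+(n+1)^{|\mathcal X|}\,\ell\,n\log|\mathcal X|.$$
This proves $\overline C\le C_{\lambda+}(\mathcal W)$. ∎

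The converse did not use secrecy. For a single channel it gives $\overline C\le C(W)$ for all $\lambda<1$, as in [5].

### C. In the presence of a jammer

**Lemma 3.3 (cf. [2], [6]).** *In either model, suppose there are an $(n,M,\eta)$-code and an $(m,L,\lambda_1',\lambda_2',\mu)$ wiretap ID-code, with $0<\eta<1$ and $L^\eta\ge4$. Then there is an $(n+m,2^M,\lambda_1'+\eta,\lambda_2'+2\eta,\mu)$ wiretap ID-code. It is simultaneous if the given ID-code is.*

*Proof.* Alice sends a uniform $j$ with the first code and $c_i(j)$ with the second. To test $i'$, Bob decodes $j$ and tests the second block for $c_{i'}(j)$. A decoding error and a collision of colours each have probability at most $\eta$. The leakage is at most $\mu$ by convexity. ∎

Let $C_S>0$ in the arbitrarily varying model. A wiretap code with $L$ messages and error $\eta$ is a simultaneous ID-code with errors $(\eta,\eta)$. Lemma 3.3 with small $\eta$ therefore gives $\underline C\ge C(\mathcal W)$.

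Since $C(\mathcal W)>0$, the family $\mathcal W$ is not symmetrizable. For every such family, Theorem 2.3 and the minimax theorem give a $W\in\operatorname{conv}\mathcal W$ with $C(W)=C(\mathcal W)$. As $W^{\otimes n}\in\operatorname{conv}\mathcal W^{(n)}$, every ID-code for $\mathcal W$ is one for $W$. Hence $\overline C\le C(\mathcal W)$, and part 1 is proved. ∎

## IV. An inequality for ensembles of states

**Definition 4.1 ([15]).** For states $\rho,\rho'$, put $\omega=(\rho+\rho')/2$ and $\delta=(\rho-\rho')/2$. Their *triangular discrimination* is
$$\Delta(\rho,\rho')=\operatorname{Tr}\delta\,\omega^{-1/2}\delta\,\omega^{-1/2}=\sum_{a,b}\frac{|\delta_{ab}|^2}{\sqrt{\omega_a\omega_b}},\tag{2}$$
where the sum runs over an eigenbasis of $\omega$ on its support.

For $\tau\in[0,1]$, let
$$\varphi(\tau)=\frac{2\tau^2}{1+\tau^2},\qquad\Phi(\tau)=\mu^*(1-\tau).$$
The function $\varphi$ is convex on $[0,1/\sqrt3]$. Moreover,
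$$1-\varphi(\tau)=(1-\tau)\frac{1+\tau}{1+\tau^2}\le\frac{1+\sqrt2}{2}(1-\tau),$$
with tangency at $\tau=\sqrt2-1$. Thus $\Phi\le\varphi$, and $\Phi$ is convex, increasing and has slope less than 2.

**Theorem 4.2.** *For any states $\rho_1,\dots,\rho_N$ with average $\bar\rho$,*
$$\frac1{N^2}\sum_{i,j}\Delta(\rho_i,\rho_j)\ \ge\ \Phi\Big(\frac1N\sum_i\tfrac12\|\rho_i-\bar\rho\|_1\Big).$$

We need two lemmas.

**Lemma 4.3.** *Let $Z,Z'$ be independent copies of a random positive definite matrix taking finitely many values, with $\mathbb EZ=1$. Then*
$$\tfrac12\,\mathbb E\,(Z-Z')(Z+Z')^{-1}(Z-Z')\ \ge\ \mathbb E\,\frac{1+Z}{2}\,\varphi\Big(\frac{|Z-1|}{Z+1}\Big).$$

*Proof.* Fix a vector $e$. Put
$$G=\mathbb E(1+Z)^{-1},\qquad w=(1+Z)^{-1}G^{-1}e,\qquad v=e-w,$$
so that $\mathbb Ev=0$. Define $v'$ from $Z'$ in the same way. We use twice that, for $B>0$,
$$\langle a,B^{-1}a\rangle=\max_x\big(2\operatorname{Re}\langle x,a\rangle-\langle x,Bx\rangle\big).\tag{3}$$

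First take $a=(Z-Z')e$, $B=Z+Z'$ and $x=v-v'$. By independence, $\mathbb Ev=0$ and $\mathbb EZ=1$, the left side of the lemma evaluated in $e$ is at least
$$\begin{aligned}\mathbb E\big[2\operatorname{Re}\langle v,(1+Z)e\rangle-\langle v,(1+Z)v\rangle\big]&=\mathbb E\langle e,(1+Z)e\rangle-\mathbb E\langle w,(1+Z)w\rangle\\&=2\|e\|^2-\langle e,G^{-1}e\rangle.\end{aligned}$$

Next let
$$A=\frac{1+Z}2,\qquad B=\frac1{1+Z}+\frac{Z-1}2=\frac{1+Z^2}{2(1+Z)}.$$
Then $\mathbb EA=1$ and $\mathbb EB=G$. Exchanging maximum and expectation in (3) gives $\langle e,G^{-1}e\rangle\le\mathbb E\langle e,AB^{-1}Ae\rangle$. Therefore
$$2-G^{-1}\ge\mathbb E\Big[1+Z-\frac{(1+Z)^3}{2(1+Z^2)}\Big]=\mathbb E\,\frac{(1+Z)(1-Z)^2}{2(1+Z^2)},$$
which is the right side of the lemma. ∎

We apply this lemma to operators on the space of matrices, with inner product $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. For $\beta\in[0,1]$, define
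$$J_\beta(A)X=\beta AX+(1-\beta)XA.$$
The operator $J_\beta(A)$ is linear in $A$. It is Hermitian, or positive definite, whenever $A$ is.

**Lemma 4.4.** *Let $\sigma>0$ and let $H$ be Hermitian. Put*
$$e=J_\beta(\sigma)^{1/2}\mathbb 1=\sigma^{1/2},\qquad F_\beta=J_\beta(\sigma)^{-1/2}J_\beta(H)J_\beta(\sigma)^{-1/2}.$$
*Then $\int_0^1\langle e,|F_\beta|e\rangle\,d\beta=\|H\|_1$.*

*Proof.* Both sides are continuous in $H$, so assume that $H$ is invertible.

If $A$ has spectrum in the open right half-plane, the derivative of the principal matrix logarithm at $A$ is $\int_0^1J_\beta(A)^{-1}d\beta$. Indeed, for diagonalizable $A$ with eigenvalues $\alpha_a$, both maps multiply the $(a,b)$ entry in an eigenbasis by the divided difference
$$\frac{\ln\alpha_a-\ln\alpha_b}{\alpha_a-\alpha_b}=\int_0^1\frac{d\beta}{\beta\alpha_a+(1-\beta)\alpha_b}.$$
The general case follows by continuity.

This applies to $A_y=\sigma+iyH$ for real $y$. We have
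$$H=J_\beta(\sigma)^{1/2}F_\beta e,\qquad J_\beta(A_y)=J_\beta(\sigma)^{1/2}(1+iyF_\beta)J_\beta(\sigma)^{1/2},$$
and hence
$$\frac d{dy}\operatorname{Tr}H\ln A_y=i\int_0^1\langle e,F_\beta^2(1+iyF_\beta)^{-1}e\rangle\,d\beta.$$
Take imaginary parts and integrate from $0$ to $Y$. This gives
$$\operatorname{Im}\operatorname{Tr}H\ln A_Y=\int_0^1\langle e,F_\beta\arctan(YF_\beta)e\rangle\,d\beta.$$
As $Y\to\infty$, the right side increases to $\frac\pi2\int_0^1\langle e,|F_\beta|e\rangle\,d\beta$. Since $\ln A_Y=\ln Y+\ln(iH+\sigma/Y)$, the left side tends to $\operatorname{Im}\operatorname{Tr}H\ln(iH)=\frac\pi2\|H\|_1$. ∎

*Proof of Theorem 4.2.* Mixing every $\rho_i$ with the same small amount of the maximally mixed state does not increase the left side, by (2). The right side is continuous. So we may assume that all $\rho_i>0$. Put $e=\bar\rho^{1/2}$ and
$$Z_{i,\beta}=J_\beta(\bar\rho)^{-1/2}J_\beta(\rho_i)J_\beta(\bar\rho)^{-1/2}.$$
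For each $\beta$ these operators are positive definite and average to the identity. Also $\langle e,Z_{i,\beta}e\rangle=\langle e,e\rangle=1$.

Let $\omega,\delta$ belong to the pair $(\rho_i,\rho_j)$. The logarithmic mean is at least the geometric mean, so
$$\begin{aligned}\Delta(\rho_i,\rho_j)&\ge\int_0^1\langle\delta,J_\beta(\omega)^{-1}\delta\rangle\,d\beta\\&=\frac12\int_0^1\big\langle e,(Z_{i,\beta}-Z_{j,\beta})(Z_{i,\beta}+Z_{j,\beta})^{-1}(Z_{i,\beta}-Z_{j,\beta})e\big\rangle\,d\beta.\end{aligned}\tag{4}$$

Define a random variable $\tau\in[0,1]$ as follows. Choose $i$ and $\beta$ uniformly. Choose an eigenvalue $z$ of $Z_{i,\beta}$, with spectral projector $\Pi_z$, with probability $\frac{1+z}2\langle e,\Pi_ze\rangle$. These probabilities sum to one. Set $\tau=|z-1|/(z+1)$.

By (4) and Lemma 4.3,
$$\frac1{N^2}\sum_{i,j}\Delta(\rho_i,\rho_j)\ge\mathbb E\varphi(\tau).$$
Lemma 4.4, with $\sigma=\bar\rho$ and $H=\rho_i-\bar\rho$, gives
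$$\mathbb E\tau=\frac1N\sum_i\tfrac12\|\rho_i-\bar\rho\|_1.$$
Finally, $\mathbb E\varphi(\tau)\ge\mathbb E\Phi(\tau)\ge\Phi(\mathbb E\tau)$. ∎

## V. Secure identification with zero secrecy capacity

We now turn an ID-code with too many messages into wiretap codes of positive rate. The argument covers both models. Its last step is coset coding, which goes back to Wyner [24].

**Lemma 5.1.** *If an $(m,2,\eta_0,\eta_0)$ wiretap code exists with $\eta_0=2^{-21}$, then $C_S(\mathcal W,\mathcal V)>0$.*

*Proof.* For large $l$ divisible by 3, there are linear codes $\mathcal C_2\subset\mathcal C_1\subset\mathbb F_2^l$, of dimensions $l/3$ and $2l/3$, such that $\mathcal C_1$ and $\mathcal C_2^\perp$ have minimum distance above $l/20$. A random pair works: each of these two codes contains a given nonzero word with probability at most $2^{-l/3}$, and the binary entropy of $1/20$ is below $1/3$.

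The messages are the cosets of $\mathcal C_2$ in $\mathcal C_1$. Alice sends a uniform word of the coset, using the given code for each bit. Given the word, Bob's bit errors are independent and have probability at most $\eta_0<1/40$. His decoding error therefore vanishes uniformly.

For a word $x$, Eve's state has the form $\bigotimes_k(\omega_k+(-1)^{x_k}\delta_k)$, with states $\omega_k$ and $\|\delta_k\|_1\le\eta_0$. Its average over $x+\mathcal C_2$ is
$$\sum_{u\in\mathcal C_2^\perp}(-1)^{u\cdot x}\bigotimes_{k:u_k=1}\delta_k\bigotimes_{k:u_k=0}\omega_k.$$
The term $u=0$ does not depend on the message. The other terms have total trace norm at most $2^l\eta_0^{l/20}=2^{-l/20}$. Hence $C_S\ge1/(3m)$. ∎

**Proposition 5.2.** *Consider an $(m,N,\lambda_1,\lambda_2,\mu)$ wiretap ID-code with $\lambda_1+\lambda_2<1$. Suppose that $\mu<\Delta_0\le1$ and*
$$\max_{i,j}\Delta\big(W(P_i),W(P_j)\big)\ge\Delta_0\quad\text{for all }W\in\operatorname{conv}\mathcal W^{(m)}.$$
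*Then $C_S(\mathcal W,\mathcal V)>0$.*

*Proof.* The hypothesis forces $N\ge2$. Regard a block of length $m$ as one use of a channel with input alphabet $[N]$. Let $\mathcal K$ be the convex set of channels $K(i)=W(P_i)$ with $W\in\operatorname{conv}\mathcal W^{(m)}$, and let $d$ be their output dimension. Fix $\eta>0$. We transmit one bit $b$ with error at most $5\eta$ and leakage at most $\eta$. Lemma 5.1 then finishes the proof.

*Step 1: Bob's channel is memoryless and known to him.* Let $k$ be even. As in [11], a *parity word* for a pair $i<j$ is a uniform element of $\{i,j\}^k$ in which the number of $j$'s is congruent to $b$ modulo 2. Choose $\mu<\theta<\Delta_0$ and put $r=\lceil\theta^{-k}\rceil$. Alice sends $r$ independent parity words for every pair.

Suppose the channel in position $u$ maps $i,j$ to $\omega_u\pm\delta_u$. Then a parity word produces
$$\bigotimes_{u=1}^k\omega_u+(-1)^b\bigotimes_{u=1}^k\delta_u.$$
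For Eve, $\|\delta_u\|_1\le\mu$. Her total leakage is therefore at most
$$N^2r\mu^k\longrightarrow0\qquad(k\to\infty),\tag{5}$$
even if her channel changes from block to block.

Bob knows $K\in\mathcal K$ and uses a pair with $\Delta:=\Delta(K(i),K(j))\ge\Delta_0$. He holds $r$ copies of $\omega^{\otimes k}+(-1)^b\delta^{\otimes k}$. Let $\Pi_w$ be the spectral projectors of $\omega^{\otimes k}$ for its positive eigenvalues $w$. Bob measures each copy in an eigenbasis of $\omega^{\otimes k}$ that diagonalizes every $\Pi_w\delta^{\otimes k}\Pi_w$. The outcome probabilities have the form $p_y(1+(-1)^bt_y)$, where
$$\sum_yp_yt_y^2=\sum_w\frac{\|\Pi_w\delta^{\otimes k}\Pi_w\|_2^2}{w}=\Delta^k\Pr\{S_k=0\}.$$
Here $S_k$ is a sum of $k$ independent copies of $\ln(\omega_a/\omega_{a'})$, and $(a,a')$ has probability $|\delta_{aa'}|^2/(\Delta\sqrt{\omega_a\omega_{a'}})$.

The summands are symmetric, and $S_{k/2}$ takes at most $(k+1)^{d^2}$ values. Therefore
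$$\Pr\{S_k=0\}=\sum_s\Pr\{S_{k/2}=s\}^2\ge(k+1)^{-d^2}.$$
By the Bhattacharyya bound, the maximum likelihood error for either value of $b$ is at most
$$\Big(\sum_yp_y\sqrt{1-t_y^2}\Big)^r\le\exp\Big(-\tfrac12\,r\,\Delta_0^k\,(k+1)^{-d^2}\Big).$$
This tends to zero uniformly in $K$. Fix $k$ so that this bound and (5) are at most $\eta$. Alice's encoding does not depend on $K$. Call its length $\ell_0$.

*Step 2: Bob's channel is memoryless and unknown.* Prepend a training word that gives an estimate $\hat K\in\mathcal K$ of accuracy $\eta/\ell_0$ with probability at least $1-\eta$. Bob applies the decoder for $\hat K$. His error is at most $3\eta$ for every $K\in\mathcal K$, and the leakage is unchanged. Call the new length $\ell$.

*Step 3: Bob's channel may vary.* We randomize positions and announce them, in the spirit of Ahlswede's elimination technique [20]. Take $T\ge\ell^2/\eta$ blocks. Alice places her $\ell$ letters according to a uniform injection $\pi:[\ell]\to[T]$ and fills the other blocks with a fixed letter.

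In either model, Bob's channel has the form $K_1\otimes\dots\otimes K_T$ with $K_u\in\mathcal K$. Sampling $\ell$ positions with and without replacement differ by at most $\ell^2/T$ in total variation. So, averaged over $\pi$, the outputs at the chosen positions are within trace distance $\eta$ of those of $K^{\otimes\ell}$, where $K=\frac1T\sum_uK_u\in\mathcal K$. If Bob knows $\pi$, his error is at most $4\eta$.

Alice announces $\pi$ in further blocks. She encodes each of its bits by many repetitions of message 1 or message 2. Bob tests $D_1$ on each block and compares the acceptance frequency with a threshold strictly between $\lambda_2$ and $1-\lambda_1$. By Hoeffding's inequality, he recovers $\pi$ with error at most $\eta$. The leakage bound (5) holds for every fixed $\pi$, so it survives the announcement. ∎

*Proof of Theorem 2.6, part 2.* Take a wiretap ID-code of length $n$ and size $N$. Let $W\in\operatorname{conv}\mathcal W^{(n)}$ and $\rho_i=W(P_i)$. The error conditions are preserved by mixing channels, so
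$$\tfrac12\|\rho_i-\bar\rho\|_1\ge\operatorname{Tr}(\rho_i-\bar\rho)D_i\ge(1-\tfrac1N)(1-\lambda).$$
By Theorem 4.2,
$$\max_{i,j}\Delta(\rho_i,\rho_j)\ge\Delta_0:=\Phi\big((1-\tfrac1N)(1-\lambda)\big).$$
Since $C_S=0$, Proposition 5.2 forces $\mu\ge\Delta_0\ge\mu^*(\lambda)-2/N$. This is the claimed bound. ∎

## VI. Optimality of the threshold

For $a,b\in[0,1]$, put
$$g(a,b)=\frac{(1-a-b)^2}{(1-a)(1-b)+ab},$$
with $g(1,0)=g(0,1)=0$. Define
$$\mu_{\rm sim}(\lambda_1,\lambda_2)=\inf\{\mathbb Eg(A,B):\ \mathbb EA\le\lambda_1,\ \mathbb EB\le\lambda_2\},$$
where $(A,B)$ takes finitely many values in $[0,1]^2$. This function is convex with values in $[0,1]$, and hence continuous for $\lambda_1,\lambda_2>0$.

**Theorem 6.1.** *Let $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$.*

1. *If $\mu>\mu_{\rm sim}(\lambda_1,\lambda_2)$, there is a classical wiretap channel $(W,V)$ with $C_S(W,V)=0$ and $\underline C=\overline C=C(W)>0$.*
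2. *If $\mu<\mu_{\rm sim}(\lambda_1,\lambda_2)$ and $C_S(\mathcal W,\mathcal V)=0$ in either model, then $N_{\rm sim}(n,\lambda_1,\lambda_2,\mu)$ is bounded in $n$.*

*Proof.* 1) By continuity, choose $(A,B)$ and $\eta>0$ with
$$\mathbb EA+\eta\le\lambda_1,\qquad\mathbb EB+2\eta\le\lambda_2,\qquad\gamma:=\mathbb Eg(A,B)<\mu.$$
Let the input alphabet be $[L]$, with $L^\eta\ge4$. On input $x$, Bob's output $Y$ consists of a sample $(a,b)$ of $(A,B)$ and conditionally independent bits $y_1,\dots,y_L$. The bit $y_x$ equals 1 with probability $1-a$, and every other bit equals 1 with probability $b$. Eve's output $Z$ is $x$ with probability $\gamma$ and an erasure otherwise.

Restrict Bob's channel to two inputs $x,x'$ and condition on $(a,b)$. Only $(y_x,y_{x'})$ depends on the input, and equal values carry no information. Unequal values occur with probability $s=(1-a)(1-b)+ab$. In that event Bob sees a binary symmetric channel with crossover probability $ab/s$.

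A binary symmetric channel with crossover probability $p$ contracts relative entropy by the factor $(1-2p)^2$ [21]. So every two-input restriction of $W$ has contraction coefficient at most
$$\mathbb E\big[s\,(1-2AB/s)^2\big]=\mathbb Eg(A,B)=\gamma.$$
The contraction coefficient of a finite channel is the maximum over its two-input restrictions [22, Theorem 1]. Consequently,
$$I(U;Y)\le\gamma\,I(U;X)=I(U;Z)$$
for every Markov chain $U-X-YZ$. The secrecy capacity of a classical wiretap channel is the maximum of $I(U;Y)-I(U;Z)$ over such chains [23]. Hence $C_S(W,V)=0$.

Sending $x$ and testing whether $y_x=1$ is a simultaneous $(1,L,\mathbb EA,\mathbb EB,\gamma)$ wiretap ID-code. Lemma 3.3 gives $\underline C\ge C(W)$, and Section III-B gives $\overline C\le C(W)$. Finally, $C(W)>0$ because $1-\mathbb EA>\mathbb EB$.

2) Consider a simultaneous code of size $N$. We may assume that its POVM has finitely many outcomes. For $W\in\operatorname{conv}\mathcal W^{(n)}$, let $p_i(y)=\operatorname{Tr}W(P_i)E_y$, and let $\bar p$ be the average of the $p_i$. For $\bar p(y)>0$, put
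$$a(y)=\frac1{N\bar p(y)}\sum_{i:\,y\notin\mathcal A_i}p_i(y),\qquad b(y)=\frac1N\,|\{i:y\in\mathcal A_i\}|.$$
Under $\bar p$ we have $\mathbb Ea\le\lambda_1$ and $\mathbb Eb\le\lambda_2+1/N$.

Measurement does not increase $\Delta$ [15]. Therefore
$$\frac1{N^2}\sum_{i,j}\Delta\big(W(P_i),W(P_j)\big)\ge\sum_y\frac1{N^2}\sum_{\substack{i:\,y\in\mathcal A_i\\j:\,y\notin\mathcal A_j}}\frac{(p_i(y)-p_j(y))^2}{p_i(y)+p_j(y)}.$$
Over the pairs in the inner sum, $N^{-2}\sum p_i(y)=\bar p(y)(1-a)(1-b)$ and $N^{-2}\sum p_j(y)=\bar p(y)\,ab$. By the Cauchy–Schwarz inequality, the right side is at least
$$\mathbb Eg(a,b)\ge\mu_{\rm sim}(\lambda_1,\lambda_2+1/N).$$
Proposition 5.2 now gives $\mu\ge\mu_{\rm sim}(\lambda_1,\lambda_2+1/N)$. By continuity, $N$ is bounded. ∎

*Proof of Theorem 2.6, part 3.* We have $g(\lambda/2,\lambda/2)=\varphi(1-\lambda)$, which equals $\mu^*(\lambda)$ for $\lambda\ge2-\sqrt2$. For smaller $\lambda$, a mixture of the points $(0,0)$ and $(1-1/\sqrt2,\,1-1/\sqrt2)$ attains the linear part of $\mu^*$. Thus $\mu_{\rm sim}(\lambda/2,\lambda/2)\le\mu^*(\lambda)$, and Theorem 6.1 applies. ∎

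Above the threshold, the secrecy capacity need not decide whether identification is possible. For a single channel, and in the presence of a jammer, a dichotomy nevertheless persists.

**Corollary 6.2.** *Fix $\mu>0$ and an arbitrarily varying wiretap cqq-channel. Consider the pairs $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. With at most one exception on each line $\lambda_1-\lambda_2=\mathrm{const}$, either $N(n,\lambda_1,\lambda_2,\mu)$ is bounded in $n$, or $\frac1n\log\log N\to C(\mathcal W)$.*

*Proof.* On each line, the points where $N$ is unbounded form an upper interval. At any of these other than the lower endpoint, there are arbitrarily large codes with errors $\lambda_1-2\eta$ and $\lambda_2-2\eta$, for some $\eta>0$. Lemma 3.3 then gives rate at least $C(\mathcal W)$.

If $\mathcal W$ were symmetrizable, two members of $\operatorname{conv}\mathcal W^{(n)}$ would map $P_1$ and $P_2$ to the same state. This contradicts $\lambda_1+\lambda_2<1$. So the converse of Section III-C applies. ∎

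## VII. Conclusions

We have extended the dichotomy of [8] from vanishing parameters to all fixed positive errors with $\lambda_1+\lambda_2<1$ and all leakages $0<\mu<\mu^*(\lambda_1+\lambda_2)$. Positive secrecy capacity makes secrecy free, and zero secrecy capacity allows only a bounded number of messages. At equal errors, a classical channel with a simultaneous decoder already shows that the threshold is optimal.

Some cases remain open. We have not determined the rate at the jumps of $C_\lambda$, the behaviour exactly at the threshold, or the rate above it for compound channels with zero secrecy capacity. For non-simultaneous decoders and unequal errors, the best universal threshold lies between $\mu^*(\lambda_1+\lambda_2)$ and $\mu_{\rm sim}(\lambda_1,\lambda_2)$. We do not know whether it always equals the latter.
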